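# A Nearly Bayes-Optimal Elo-like System for Massive Competitions with Gaussian Performances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Practical rating systems store a few numbers per player and feed each round's approximations into the next. We ask how much accuracy this must cost. For the Gaussian model underlying TrueSkill, with no ties and with known variances bounded above and below, we give a zero-sum system that nearly matches a Bayesian oracle who sees every past performance exactly. If each round has $n$ players whose ratings lie in a band of bounded width, the excess log-loss on the *entire ranking* averages $O(\log\log n)$ per round. This holds for every horizon, population size and adaptive schedule, and is the best worst-case rate attainable from rankings. For bands of any width $D$, the bound is $O((1+D)\log^2(n+D))$. By contrast, on one schedule of $O(\log n)$ rounds with at most $n$ players each, Gaussian Elo-MMR loses $\Omega(n^{1-\epsilon})$, while our system loses $O(\log^4 n)$. A round takes $\tilde O((1+D)n)$ arithmetic operations. With opponents' ratings held fixed, a better rank never lowers a player's rating. We also prove a weaker guarantee for logistic performances with slowly drifting skills.

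## 1 Introduction

A programming contest or an obstacle race may rank thousands of people at once. Since the tasks change from one event to the next, raw results cannot be compared across events, and the standings are all that a rating system can use. From them, it should forecast future standings accurately and cheaply. It should also resist outliers and give players no reason to lose on purpose.

The usual route to accuracy is Bayesian. Glicko [6] and TrueSkill [7] let skills follow random walks, and replace the posterior after each round by independent Gaussians. Weng and Lin [14] derive related updates from the gradient of a ranking's log-likelihood. Duffield, Power and Rimella [4] identify this decoupling of the players as the approximation shared by nearly all scalable systems.

Ebtekar and Liu [5] offered a reason to trust it in large contests. As a round grows, its ranking pins down the hidden performances, and given the performances, skills really are independent. Their Elo-MMR system is derived from this limit. The argument starts from correct beliefs and concerns a single round. In operation, however, each round's performances are inferred from ratings that were themselves inferred. It remained open whether any such system stays close to exact inference over a long history.

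Rigorous accuracy results have mostly concerned two-player Elo. They include its stationary behavior [1], its estimates of static skills [10], its tracking of evolving skills [15], and its regret against the best fixed ratings [13]. We know of no earlier bound, uniform over time and schedules, that compares a system of this kind with the exact Bayesian filter.

**Our contributions.** We describe Elo-Z, where the Z stands for "zero-sum". It stores a rating and an uncertainty per player, and a round changes only its participants' ratings. For Gaussian performances, under the assumptions of Section 2, we prove three results.

- *Rankings are nearly as good as performances.* Against an oracle who sees all past performances, Elo-Z loses on average $O(\log\log n)$ nats per $n$-player round of bounded rating spread, and $O((1+D)\log^2(n+D))$ at spread $D$ (Theorem 4.1). For scale, a ranking of $n$ equal players carries about $n\ln n$ nats.
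- *The first rate is optimal.* On one schedule with zero spread, every system that sees only rankings loses $\Omega(\log\log n)$ per round (Theorem 6.1).
- *The large-round limit does not by itself give such a bound.* When a platform grows, the Gaussian version of Elo-MMR can pass its founders' errors on to later generations, at a cost of $\Omega(n^{1-\epsilon})$ (Theorem 6.3).

Elo-Z also has bounded rating changes, aligns incentives in the sense of [5], and runs in near-linear time when the spread is polylogarithmic. For logistic performances with small drift $\gamma$, the regret bound acquires two extra terms: $O(\gamma^2)$ per participation and $O(1/\gamma)$ per player.

Several ingredients are classical. Our performance estimator is a relative of maximum spacing estimation [3, 11] and of nonparametric maximum likelihood in transformation models [16]. Our potential is the squared distance used to analyze online gradient descent [17]. Likelihood gradients are known to give zero-sum updates [8], and $\log\log n$ is the known order of the total variance of Gaussian order statistics [2]. The new steps are an entropy inequality that charges the loss on a whole ranking to the potential, and a layering of the players that keeps the potential valid when uncertainties differ.

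**Organization.** Section 2 gives the model and the benchmark, and Section 3 the algorithm. Section 4 proves the regret bounds. Section 5 treats incentives, robustness and runtime. Section 6 contains the lower bounds. Two technical lemmas are proved in the appendix.

## 2 A Bayesian Model and Its Benchmark

We use the model of [5], without ties. Round $t=1,2,\dots$ has a set $\mathcal P_t$ of $n_t\ge2$ **players**. Player $i$ has a **skill** $S_{i,t}$. Initial skills are independent Gaussians with known parameters, and skills change by independent centered Gaussian increments of known variance, possibly zero. A participant's **performance** $P_{i,t}$ is their skill plus independent noise. The rating system sees only the **ranking** $R_t$ of the performances.

The schedule may be adaptive. The participants and parameters of a round may depend on all earlier performances, hence on all earlier rankings and ratings, and on independent randomness. Let $\mathcal F_t$ contain this information together with the schedule for round $t$.

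Given $\mathcal F_t$, skills are independent. Write $m_{i,t}=\mathbb E[S_{i,t}\mid\mathcal F_t]$. This is a martingale that moves only when $i$ competes.

**Gaussian performance model.** The noise is $N(0,\beta_t^2)$. Given $\mathcal F_t$, the skill is $N(m_{i,t},\sigma_{i,t}^2)$ and the performance has variance $\delta_{i,t}^2=\sigma_{i,t}^2+\beta_t^2$. Dropping the subscript $t$, a round updates

$$m_i\gets m_i+\frac{\sigma_i^2}{\delta_i^2}(P_i-m_i),\qquad \sigma_i^{-2}\gets\sigma_i^{-2}+\beta^{-2},\tag{1}$$

and drift adds its variance to $\sigma_i^2$. Thus $\sigma_i$ can be computed from the schedule alone. We assume that $\sigma_{i,t}^2,\beta_t^2\in[1/H,H]$ for all participants, for some constant $H$.

**Logistic performance model.** The noise has density $f(x)=\frac14\operatorname{sech}^2(x/2)$. A player's skill has variance in $[1/H,H]$ at their first round, and receives an $N(0,\gamma^2)$ increment after each round they play. We assume $0<\gamma\le\gamma_0$, where $\gamma_0$ is a small absolute constant.

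Throughout, $c$ and $C$ denote positive constants that depend only on $H$, unless stated otherwise.

The **oracle** forecasts $R_t$ by its exact law $Q_t^*$ given $\mathcal F_t$. A system with forecasts $Q_t$ has **regret**

$$\mathrm{Reg}_T:=\mathbb E\sum_{t\le T}\ln\frac{Q_t^*(R_t)}{Q_t(R_t)}=\mathbb E\sum_{t\le T}K_t,\qquad K_t:=\mathrm{KL}(Q_t^*\,\|\,Q_t).$$

The oracle's expected log-loss is at most that of exact Bayesian inference from the rankings. Hence an upper bound on regret also holds against the latter.

Our forecasts will be rankings of independent random variables. For such forecasts, the outcomes within disjoint pairs of players are independent under both $Q_t$ and $Q_t^*$. Data processing and Pinsker's inequality then give, for any set of disjoint pairs,

$$2\sum_{\text{pairs }\{i,j\}}\big(Q_t(i\text{ beats }j)-Q_t^*(i\text{ beats }j)\big)^2\le K_t.\tag{2}$$

Averaging over matchings, the mean squared error of the pairwise win probabilities is at most $2K_t/n_t$.

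## 3 A two-phase zero-sum algorithm

Fix a round with $n$ players. Each has a **rating** $\mu_i$, initialized to their prior mean. The round's **spread** is $D:=\max_i\mu_i-\min_i\mu_i$, taken over its participants. An organizer can observe $D$, and can limit it by forming divisions.

Each participant is assigned a **gain** $\kappa_i$ and a bounded, odd, continuously differentiable **response** $\psi_i$ with $0<\psi_i'\le L_i$. Let $L=\max_iL_i$. Let $f_i=\exp(-V_i)$ be the probability density with $V_i'=\psi_i$. Elo-Z's forecast $Q$ is the law of the ranking of independent variables with densities $f_i(\cdot-\mu_i)$.

**Gaussian performance model.** Take $\kappa_i=\sigma_i^2$, $L_i=\delta_i^{-2}$ and $\psi_i(x)=h(x/\delta_i)/\delta_i$. Here $h$ is odd, and with $\tau=2\sqrt{\ln n}$,

$$h(z)=z\ \text{ for }0\le z\le\tau,\qquad h(z)=\tau+\tanh(z-\tau)\ \text{ for }z>\tau.$$

So $f_i$ is a Gaussian whose far tails have been thickened for robustness.

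**Logistic performance model.** Take $\kappa_i=\sqrt3\,\gamma$, $L_i=\frac12$ and $\psi_i(x)=\tanh(x/2)$, so that $f_i=f$.

In both models, $\kappa_iL_i\le1-c$.

### 3.1 Performance estimation

Consider any $k\ge1$ of the participants, numbered $1,\dots,k$ from best to worst finish. Their performance estimates $y_1>\dots>y_k$ are defined to minimize

$$\sum_{j\le k}V_j(y_j-\mu_j)-\sum_{j<k}\ln(y_j-y_{j+1}).$$

The first sum pulls each estimate toward the player's rating, and the second pushes neighbors apart. The objective is strictly convex and tends to infinity both at the boundary and at infinity, so it has a unique minimizer.

Define the **gaps** $d_j=y_j-y_{j+1}$ and the **forces** $g_j=\psi_j(y_j-\mu_j)$. Put $\lambda_j=1/d_j$ for $0<j<k$, and $\lambda_0=\lambda_k=0$. The optimality conditions are

$$\lambda_j=\lambda_{j-1}+\psi_j(y_j-\mu_j)\quad(j\le k),\qquad y_{j+1}=y_j-1/\lambda_j\quad(j<k).\tag{3}$$

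Summing by parts gives

$$\langle g,x\rangle=\sum_{j<k}\frac{x_j-x_{j+1}}{d_j}\quad\text{for all }x\in\mathbb R^k.\tag{4}$$

In particular, the forces sum to zero.

The cost of using point estimates will be measured by one number. Let $\xi_1,\xi_2,\dots$ be independent standard exponentials. Set $W_j=\sum_{l<j}d_l(\xi_l-1)$ and $\bar W=\frac1k\sum_{j\le k}W_j$, and define

$$\Gamma:=-\ln\mathbb E_\xi\exp\Big(-\frac L2\sum_{j\le k}(W_j-\bar W)^2\Big)\ge0.$$

**Lemma 3.1.** *For every subset of the participants and every ranking of it, $\Gamma\le C\,\omega(n,D)$, where*

$$\omega(n,D):=\begin{cases}\min\{\exp(CD^2)+\ln\ln n,\ \ (1+D)\ln^2(n+D)\}&\text{(Gaussian model)},\\ (1+D)\ln^3(n+D)&\text{(logistic model)}.\end{cases}$$

The proof is in the appendix. The lemma makes no assumption that the ratings are accurate.

### 3.2 Belief update

The obvious update would add $\kappa_ig_i$ to $\mu_i$. With unequal gains, this lets an uncertain player acquire a confident player's error without removing much of it from its owner. Section 6.2 shows how errors multiply in this way under Elo-MMR. We avoid the problem by splitting the round into **layers**, within which all gains are equal.

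Let $\kappa_-$ and $\kappa_+$ be the smallest and largest gains in the round. Layer $A_0$ contains everyone and has weight $w_0=\kappa_-$. If $\kappa_+>\kappa_-$, write each $(\kappa_i-\kappa_-)/(\kappa_+-\kappa_-)$ in binary, with $1=0.11\ldots$. For $r=1,\dots,\lceil\log_2n\rceil$, layer $A_r$ contains the players whose $r$th digit is one, and has weight $w_r=2^{-r}(\kappa_+-\kappa_-)$. Then

$$\sum_rw_r\le\kappa_+,\qquad \tilde\kappa_i:=\sum_{r:\,i\in A_r}w_r\in[\kappa_i-\kappa_+/n,\ \kappa_i].\tag{5}$$

> **Algorithm 1: one round of Elo-Z**
> 1. Form the layers $(A_r,w_r)$.
> 2. For each layer, solve (3) for the ranking restricted to $A_r$, obtaining forces $g_i^r$.
> 3. Set $\mu_i\gets\mu_i+\sum_{r:\,i\in A_r}w_rg_i^r$.
> 4. In the Gaussian model, update $\sigma_i$ by (1).

By (4), every round preserves the sum of the ratings.

## 4 Accuracy over time

**Theorem 4.1 (Regret).** *Let $D_t$ be the spread of Elo-Z's ratings in round $t$. In the Gaussian model, for every adaptive schedule and every $T$,*

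$$\mathrm{Reg}_T\le C\,\mathbb E\sum_{t\le T}\omega(n_t,D_t).$$

*In the logistic model, with $N_T$ the number of distinct players in the first $T$ rounds,*

$$\mathrm{Reg}_T\le C\,\mathbb E\Big[\sum_{t\le T}\big(\omega(n_t,D_t)+\gamma^2n_t\big)+N_T/\gamma\Big].$$

For example, take the Gaussian model with $n$-player rounds of bounded spread. By (2), Elo-Z's win probabilities differ from the oracle's by $O(\log\log n/n)$ in mean square, averaged over pairs and rounds.

The proof follows the errors $e_i:=\mu_i-m_i$. These need not stay small, since a shift common to a closed group of players is invisible in their rankings. We show that $\sum_ie_i^2$ grows slowly, and that every bad forecast uses some of it up.

Until the proof of Theorem 4.1, we fix a round and condition all expectations on $\mathcal F_t$. Let $\nu_i=P_i-m_i$, and let $\Delta_i$ be the change in $m_i$ caused by the round. The $\nu_i$ are independent, and $\mathbb E\nu_i=\mathbb E\Delta_i=0$. Define

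$$a_i:=\mathrm{KL}(\text{law of }\nu_i\,\|\,f_i),\qquad b_i:=\mathbb E\big(\tilde\kappa_i\psi_i(\nu_i)-\Delta_i\big)^2.$$

These measure how well our formulas would imitate the oracle if we could see performances.

### 4.1 An entropy inequality for one layer

**Lemma 4.2.** *Let $A$ be a layer with forces $g$. Let $K_A$ be the divergence between the oracle's and Elo-Z's forecasts of the ranking within $A$. Then*

$$K_A+\mathbb E\sum_{i\in A}\Big[e_ig_i+\frac{(g_i-\psi_i(\nu_i))^2}{2L_i}\Big]\le\mathbb E\Gamma+\frac L2\max_{i\in A}\mathbb E\nu_i^2+\sum_{i\in A}a_i.$$

*Proof.* Restrict all vectors, rankings and forecasts to $A$, and let $k=|A|$. Given a ranking $R$, number the players as in Section 3.1 and put $\hat\nu=y-\mu$.

We first bound $Q(R)$ from below. It is the integral of $\exp(-\sum_jV_j(x_j-\mu_j))$ over the cone $x_1>\dots>x_k$, and

$$V_j(x_j-\mu_j)\le V_j(\hat\nu_j)+g_j(x_j-y_j)+\tfrac L2(x_j-y_j)^2.$$

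Substitute $x_1=y_1-s$ and $x_j-x_{j+1}=d_j\xi_j$. Then $x_j-y_j=-s-W_j$, and (4) gives $\langle g,x\rangle=\sum_j\xi_j$. Integrating over $s\in\mathbb R$ and $\xi>0$,

$$\ln Q(R)\ge-\sum_jV_j(\hat\nu_j)+\langle g,y\rangle+\sum_{j<k}\ln d_j+\tfrac12\ln\tfrac{2\pi}{kL}-\Gamma.\tag{6}$$

Next we bound $Q^*(R)$ from above, on average. Let bars denote averages over $A$, and let $\varphi$ be the $N(\bar m,1/(kL))$ density. The linear map from $x$ to $\bar x$ and the successive differences of $x$ has unit Jacobian. So, by (4),

$$q_R(x):=\varphi(\bar x)\exp(-\langle g,x\rangle)\prod_{j<k}d_j^{-1}$$

is a probability density on the cone of $R$. The cones partition $\mathbb R^k$ up to a null set. Hence the functions $Q^*(R)q_R$ together form a probability density on $\mathbb R^k$. Gibbs' inequality, against the true density $p^*$ of $P$, yields

$$\mathbb E\ln Q^*(R)+\mathbb E\ln q_R(P)\le\mathbb E\ln p^*(P)=\sum_i\big(a_i-\mathbb EV_i(\nu_i)\big).\tag{7}$$

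Moreover, $-\mathbb E\ln\varphi(\bar P)=\frac12\ln\frac{2\pi}{kL}+\frac L{2k}\sum_i\mathbb E\nu_i^2$. When we combine (6) and (7), the terms $\ln d_j$ cancel and leave

$$K_A\le\mathbb E\Gamma+\frac L{2k}\sum_i\mathbb E\nu_i^2+\sum_ia_i+\mathbb E\Big[\sum_i\big(V_i(\hat\nu_i)-V_i(\nu_i)\big)+\langle g,P-y\rangle\Big].$$

Since $P-y=\nu-\hat\nu-e$, the bracket equals

$$-\langle g,e\rangle-\sum_i\big[V_i(\nu_i)-V_i(\hat\nu_i)-V_i'(\hat\nu_i)(\nu_i-\hat\nu_i)\big].$$

As $V_i$ is convex with an $L_i$-Lipschitz derivative, the $i$th summand is at least $(\psi_i(\nu_i)-g_i)^2/(2L_i)$. ∎

### 4.2 Combining layers and rounds

Let $\mathcal E=\sum_ie_i^2$, summed over all players, and let $\mathcal E'$ be its value after the round. Players who have never competed contribute zero.

**Lemma 4.3.** *In every round,*

$$\mathbb E\mathcal E'+2\kappa_-K_t\le\mathcal E+C\kappa_+\Big(\omega(n,D)+\max_i\mathbb E\nu_i^2+\sum_ia_i\Big)+C\sum_ib_i.$$

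*Proof.* A participant's error changes by $X_i+Y_i$, where

$$X_i=\sum_{r:\,i\in A_r}w_r\big(g_i^r-\psi_i(\nu_i)\big),\qquad Y_i=\tilde\kappa_i\psi_i(\nu_i)-\Delta_i.$$

Since $\mathbb E\Delta_i=0$, the mean change is $\sum_{r:\,i\in A_r}w_r\mathbb Eg_i^r$. Two applications of Cauchy–Schwarz, together with (5), give

$$(X_i+Y_i)^2\le\frac{X_i^2}{\kappa_iL_i}+\frac{Y_i^2}{1-\kappa_iL_i}\le\sum_{r:\,i\in A_r}w_r\frac{(g_i^r-\psi_i(\nu_i))^2}{L_i}+CY_i^2.$$

Expanding the squares and grouping by layer,

$$\mathbb E\mathcal E'-\mathcal E\le2\sum_rw_r\,\mathbb E\sum_{i\in A_r}\Big[e_ig_i^r+\frac{(g_i^r-\psi_i(\nu_i))^2}{2L_i}\Big]+C\sum_ib_i.$$

Apply Lemmas 4.2 and 3.1 to each layer. Keep the term $w_0K_{A_0}=\kappa_-K_t$, discard the other nonnegative terms $w_rK_{A_r}$, and use $\sum_rw_r\le\kappa_+$. ∎

The logistic model needs one more estimate, which is proved in the appendix.

**Lemma 4.4.** *In the logistic model, with $\kappa=\sqrt3\gamma$ and $v_{i,t}=\mathrm{Var}(S_{i,t}\mid\mathcal F_t)$, we have unconditionally*

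$$\mathbb E\sum_{t\le T}\sum_{i\in\mathcal P_t}\big(a_{i,t}+b_{i,t}/\kappa+v_{i,t}^2\big)\le C\,\mathbb E\Big[\kappa^2\sum_{t\le T}n_t+N_T/\kappa\Big].$$

*Proof of Theorem 4.1.* In the Gaussian model, $Z=\nu_i/\delta_i$ is standard normal and $\Delta_i=\sigma_i^2Z/\delta_i$. The primitive $\int_0^zh$ is at most $z^2/2$, with equality for $|z|\le\tau$. It is at least $\tau|z|-\tau^2/2$ elsewhere. Hence

$$a_i\le\ln\frac{\sqrt{2\pi}+2\tau^{-1}\exp(-\tau^2/2)}{\sqrt{2\pi}}\le n^{-2}.$$

Also $\mathbb E(Z-h(Z))^2\le\mathbb E(|Z|-\tau)_+^2\le n^{-2}$, so (5) gives $b_i\le Cn^{-2}$. Since $\omega\ge c$, Lemma 4.3 becomes

$$\mathbb E[\mathcal E'\mid\mathcal F_t]+2K_t/H\le\mathcal E+C\,\omega(n_t,D_t).$$

All terms are nonnegative and $\mathcal E$ starts at zero. Taking expectations and inducting on $t$ proves the first bound.

In the logistic model, $\kappa_-=\kappa_+=\kappa$ in every round, and $\mathbb E\nu_i^2=\pi^2/3+v_i\le C+v_i^2$. Divide Lemma 4.3 by $2\kappa$, sum over rounds in the same way, and apply Lemma 4.4. ∎

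## 5 Theoretical Properties

We now check that Elo-Z retains versions of the three properties that motivated Elo-MMR. The results apply to both performance models.

### 5.1 Aligned incentives

**Lemma 5.1.** *If player $i$ moves up one place within a layer, then $i$'s performance estimate in that layer increases.*

*Proof.* Say $i$ moves from place $j+1$ to place $j$, and mark the new solution with tildes. Suppose that $\tilde y_j\le y_{j+1}$. Then $u=y-\tilde y$ is positive at places $j$ and $j+1$. Let $[j_1,j_2]$ be the maximal interval of places containing them on which $u>0$.

The same players occupy this interval in both rankings. None of their estimates has increased, and the overtaken player's has decreased. Summing (3) over the interval gives

$$\tilde\lambda_{j_2}-\tilde\lambda_{j_1-1}<\lambda_{j_2}-\lambda_{j_1-1}.$$

By maximality, the gap below the interval has shrunk and the gap above it has grown, whenever these gaps exist. So $\tilde\lambda_{j_2}\ge\lambda_{j_2}$ and $\tilde\lambda_{j_1-1}\le\lambda_{j_1-1}$, a contradiction. ∎

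**Lemma 5.2.** *For a fixed ranking, every new rating is nondecreasing in every old rating.*

*Proof.* Within a layer, let $G=\mathrm{diag}(\psi_j'(y_j-\mu_j))$, and let $B$ be the Laplacian of the path with edge weights $\lambda_j^2$. Implicit differentiation gives $\partial y/\partial\mu=(G+B)^{-1}G$. The matrix $G+B$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative, so each estimate is nondecreasing in each rating.

The new rating is $\mu_i+\sum_rw_r\psi_i(y_i^r-\mu_i)$, summed over the layers containing $i$. It increases with the estimates. It also increases with its explicit argument $\mu_i$, because $\tilde\kappa_iL_i<1$. ∎

**Theorem 5.3 (Aligned incentives).** *Hold fixed the schedule, and the historical ratings and relative rankings of all players other than $i$. Then improving any of $i$'s past ranks cannot lower $i$'s current rating.*

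*Proof.* The layers and responses depend only on the schedule. By Lemma 5.1, the improvement does not lower $i$'s rating just after that round. Lemma 5.2 carries this through each later round. ∎

As in [5], this statement excludes effects that return to $i$ through opponents' ratings.

### 5.2 Robust response

**Theorem 5.4.** *Whatever the ranking and the opponents' ratings, a round changes $\mu_i$ by at most $(1+2\sqrt{\ln n})\,\sigma_i^2/\delta_i$ in the Gaussian model, and by at most $\sqrt3\gamma$ in the logistic model.*

*Proof.* By (5), the change is at most $\kappa_i\sup|\psi_i|$. ∎

### 5.3 Runtime analysis

**Theorem 5.5.** *The new ratings can be computed to precision $\epsilon\in(0,1)$ using*

$$O\Big(n\log n\,\big[(1+D)\log^3(n+D)+\log(1/\epsilon)\big]\Big)$$

*real arithmetic operations and evaluations of the responses.*

*Proof.* In each layer, guess $y_1$ and run (3) forward, stopping if some $\lambda_j\le0$. If the guess is too high, then by induction every $y_j$ and $\lambda_j$ exceeds its true value, so $\lambda_1,\dots,\lambda_k>0$. Otherwise they are at most their true values, and some $\lambda_j\le0$ with $j\le k$. Thus we can binary search for $y_1$ with $O(k)$ work per step.

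Appendix A shows that $y_1$ lies within $C\ln n$ of the range of the ratings. It also shows that an overestimate of $y_1$ is amplified along the recursion by a factor of at most $\exp(C(1+D)\ln^3(n+D))$. This bounds the number of search steps, and there are $O(\log n)$ layers. ∎

## 6 Lower Bounds

Both results in this section use the Gaussian model with $N(0,1)$ priors and no drift. Their schedules depend only on past rankings. We write $\Phi$ for the standard normal cdf.

### 6.1 Every system that sees only rankings

Let $n$ be even and $\beta=1$. In stage one, hold $n$ rounds, each among $n$ newcomers. In stage two, hold $n$ more rounds, the $k$th of which gathers everyone who finished $k$th. Elo-Z's spread is zero in all $2n$ rounds, so its regret is $O(n\log\log n)$.

**Theorem 6.1.** *On this schedule, for large $n$, every system that sees only rankings has $\mathrm{Reg}_{2n}\ge c\,n\ln\ln n$.*

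*Proof.* Use superscripts for the stages. In stage two, the system's expected log-loss is at least the entropy of $R^{(2)}$ given $R^{(1)}$. The oracle's equals the entropy of $R^{(2)}$ given $P^{(1)}$. So the regret is at least the mutual information $I(R^{(2)};P^{(1)}\mid R^{(1)})$.

Pair up the stage-one rounds. For one pair, let $X$ and $X'$ be their performances sorted in decreasing order. Let $Y_k$ record which of the two $k$th finishers does better in stage two. Given $X$ and $X'$, the $Y_k$ are independent Bernoulli variables with means

$$p_k=\Phi\big((X_k-X_k')/\sqrt{12}\big).$$

The $n/2$ triples $(X,X',Y)$ are independent of one another and of $R^{(1)}$. It therefore suffices to prove $I(X;Y\mid X')\ge c\ln\ln n$.

Let $G(x)=-\ln(1-\Phi(x))$. Rényi's representation of exponential order statistics gives $G(X_k)=\sum_{l=k}^n\xi_l/l$, with independent standard exponentials $\xi_l$. Group the indices into blocks $[m,4m)$, where $m$ runs over powers of four. By the chain rule, $I(X;Y\mid X')\ge\sum_mI_m$, where

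$$I_m:=I\big((\xi_l)_{m\le l<4m};\,(Y_k)_{m\le k<2m}\ \big|\ (\xi_l)_{l\ge4m},\,X'\big).$$

We keep only those $m$ with $m_0\le m\le n\exp(-4)$, for a large constant $m_0$.

Resample block $m$ independently, and mark the resulting variables with tildes. KL divergence dominates squared Hellinger distance. By the triangle inequality, $I_m$ is thus at least a quarter of the expected squared Hellinger distance between the product laws with means $p_k$ and $\tilde p_k$. Their affinity is at most $\prod_k(1-(p_k-\tilde p_k)^2/2)$, so

$$I_m\ge c\,\mathbb E\min\Big\{1,\sum_{m\le k<2m}(p_k-\tilde p_k)^2\Big\}.$$

Now $G(X_k)-G(\tilde X_k)=\sum_{k\le l<4m}(\xi_l-\tilde\xi_l)/l$. By the central limit theorem, the terms with $l\ge2m$ sum to at least $3/\sqrt m$ with probability at least $c$. Independently, by Kolmogorov's inequality, the remaining terms sum to at most $2/\sqrt m$ in magnitude for all $k\in[m,2m)$, with probability at least $\frac12$.

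Put $u=\ln(n/m)\ge4$. Apply Chebyshev's inequality at $k=m$ and $k=2m$. Except with probability $O(1/m)$, all of $G(X_k),G(\tilde X_k),G(X_k')$ for $k\in[m,2m)$ lie in $[u-2,u+2]$. On the preimage of this interval, $1\le G'\le C\sqrt u$.

So, with probability at least $c$, the arguments of $\Phi$ are bounded and $|p_k-\tilde p_k|\ge c/\sqrt{mu}$ for all these $k$. Hence $I_m\ge c/\ln(n/m)$. Summing over powers of four gives $c\ln\ln n$. ∎

### 6.2 Inherited errors in Elo-MMR

The Gaussian version of Elo-MMR is called Elo-MM$\chi$ [5]. We consider it without opponent subsampling. In this subsection, $\mu_i$ denotes its ratings and $e_i=\mu_i-m_i$.

The system forecasts independent performances with $N(\mu_j,\delta_j^2)$ cdfs $F_j$. It estimates $P_i$ by the zero $\hat p_i$ of

$$\Theta_i(p)=\frac{\mu_i-p}{\delta_i^2}+\sum_{j:\,P_j<P_i}\frac{F_j'(p)}{F_j(p)}-\sum_{j:\,P_j>P_i}\frac{F_j'(p)}{1-F_j(p)}.$$

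This function decreases in $p$ and increases in every $\mu_j$. The system then applies (1) to its own ratings, with $\hat p_i$ in place of $P_i$. Therefore

$$e_i\gets\Big(1-\frac{\sigma_i^2}{\delta_i^2}\Big)e_i+\frac{\sigma_i^2}{\delta_i^2}(\hat p_i-P_i).\tag{8}$$

**Lemma 6.2.** *For each $A\ge1$, there are $\rho_A\in(0,1)$ and $c_A,C_A>0$ with the following property. Suppose that all $n$ participants have $|m_j|\le2$, $\delta_j^2\in[\frac12,2]$ and $e_j\ge0$, and that at least half have $e_j\ge u$, where $0<u\le1$. Then, with probability at least $1-C_An\exp(-c_Anu^2)$, every player with $|P_i|\le A$ has $\hat p_i\ge P_i+\rho_Au$.*

*Proof.* By monotonicity, we may lower the ratings until each $e_j\in\{0,u\}$, with at least half equal to $u$. Condition on $P_i=p\in[-A,A]$. For $\rho\in(0,1)$, the terms of $\Theta_i(p+\rho u)$ are independent and bounded in terms of $A$.

The mean of opponent $j$'s term is a function of the shift $\rho u-e_j\in[-1,1]$. It vanishes when the shift is zero. By compactness, its derivative lies in $[-C_A,-1/C_A]$. Thus

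$$\mathbb E\,\Theta_i(p+\rho u)\ge(n/2-1)(1-\rho)u/C_A-C_An\rho u-C_A.$$

For a small enough $\rho=\rho_A$, this is at least $c_Anu$ once $nu$ exceeds a constant. Hoeffding's inequality and a union bound finish that case. For smaller $nu$, the claim is vacuous after enlarging $C_A$. ∎

**Theorem 6.3.** *For every $\epsilon\in(0,1)$, there is a schedule with variances bounded above and below that has the following property. For every $T\ge2$, if $n$ is the size of the largest of the first $T$ rounds, then $T=O(\log n)$ and*

$$\mathrm{Reg}_T(\text{Elo-MM}\chi)=\Omega(n^{1-\epsilon}),\qquad\mathrm{Reg}_T(\text{Elo-Z})=O(\log^4n).$$

*The implied constants depend only on $\epsilon$.*

*Proof.* Let $q=\rho_1^2/4$, and choose constants in this order:

- an integer $J$ with $(J/32)^\epsilon\ge q^{-2}$;
- $A\ge1$ such that a Gaussian with mean in $[-2,2]$ and variance at most $2$ leaves $[-A,A]$ with probability at most $1/(20J)$;
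- $\eta>0$ with $\eta^2J(A+2)\le1$;
- a large integer $N_0$.

Below, $c$ and $C$ may depend on $J$, $A$ and $\eta$, but not on $N_0$.

*The schedule.* First, $2N_0$ newcomers play a round with $\beta=\eta$. The top half become the veterans of generation $0$. Generation $s$, with $N_s$ veterans, proceeds as follows.

1. The veterans play $J$ rounds with $\beta=1$, each time joined by equally many newcomers. After each round, the top and bottom $\lfloor N_s/(8J)\rfloor$ veterans retire, and the middle quarter of the newcomers are kept.
2. All the kept newcomers play one round with $\beta=\eta$. Its middle quarter become the veterans of generation $s+1$.

The sizes are deterministic, with $JN_s/32\le N_{s+1}\le JN_s$. So $T=O(\log n)$. Nobody plays more than $J+2$ rounds, so the variances are bounded above and below. By Theorem 5.4, Elo-Z's spread is $O(\sqrt{\log n})$. Theorem 4.1 then gives its regret bound.

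*Errors are inherited.* Put $u_s=q^s/4$. Call generation $s$ **inflated** if all of its veterans start with $|m_i|\le1$ and $e_i\ge u_s$.

With some probability $p_0>0$ that depends on $N_0$ but not on $T$, all performances in the first round lie in $[-1,-\frac12]$. Then every $m_i\in[-1,-\frac14]$. Players in the top half have $\Theta_i(0)>0$, and so receive positive ratings. Hence generation $0$ is inflated.

Suppose that generation $s$ is inflated. We check inductively through its rounds that the following statements hold, except with total probability $CN_s\exp(-cN_su_s^2)$.

- Veterans who remain after a round had $|P_i|\le A$, by Hoeffding's inequality and the choice of $A$. By Lemma 6.2, they had $\hat p_i\ge P_i$. Their factor $\sigma_i^2/\delta_i^2$ is at most $\eta^2$. So (1) and (8) keep $|m_i|\le2$ and $e_i\ge(1-J\eta^2)u_s\ge u_s/2$ throughout step 1.
- A newcomer's performance exceeds $1$ with probability below $\frac13$, and likewise falls below $-1$ with probability below $\frac13$. Since $\frac13<\frac38$, the middle quarter have $|P_i|\le1$. By Lemma 6.2 and (8), they leave step 1 with $|m_i|\le\frac12$, $\sigma_i^2=\frac12$ and $e_i\ge\rho_1u_s/4$.
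- In step 2, each of these two tail probabilities is at most $\Phi(-\frac12)<\frac13$. So the middle quarter again have $|P_i|\le1$. They leave with $|m_i|\le1$, $\sigma_i^2\le\eta^2$ and $e_i\ge\rho_1^2u_s/4=u_{s+1}$.

Thus generation $s+1$ is inflated. The choice of $J$ gives $N_su_s^2\ge N_s^{1-\epsilon}/16$. For large $N_0$, the failure probabilities sum to at most $\frac12$. So all generations are inflated with probability at least $p_0/2$.

*The cost.* In the first round of an inflated generation $s$, pair each veteran with a newcomer. Elo-MM$\chi$ overstates each veteran's win probability by at least $cu_s$. By (2), $K_t\ge cN_su_s^2\ge cN_s^{1-\epsilon}$. Finally, if round $T$ belongs to generation $s$, then $n\le CN_s$. ∎

## 7 Conclusions

In the Gaussian model with variances bounded above and below, two numbers per player suffice to follow exact Bayesian forecasts indefinitely, under any schedule. For rounds of bounded spread, the average cost is $O(\log\log n)$ per round. In the worst case, unlimited memory and computation could improve this only by a constant factor. The proof relies on restoring a property of Elo's original system: rating points are exchanged and never created.

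Several questions remain. Our constants depend on the ratio of the largest to the smallest uncertainty. This reflects a real cost of layering, since a lone newcomer among veterans moves only at the veterans' pace. We have not tested Elo-Z on data, and we do not treat ties, teams or unknown parameters. For logistic performances, we do not know whether the terms $\gamma^2n_t$ and $N_T/\gamma$ can be removed by a system with comparably small state.

## Appendix

### A. Proof of Lemma 3.1 and the sensitivity bound

Translate the ratings into $[-D/2,D/2]$. The case $k=1$ is trivial, so let $k\ge2$.

**The range of the estimates.** Put $z_j=y_j-D/2$. In the Gaussian model, if $z_j>0$, then each of the top $j$ forces is at least $c\min(z_j,\tau)$. By (3), $j<k$ and

$$d_j\le\frac C{j\min(z_j,\tau)}.\tag{9}$$

Summing over those $j$ with $z_j\ge\tau$ gives $z_1\le\tau+C\ln n/\tau\le C\tau$. In the logistic model, $z_j\ge1$ implies $d_j\le C/j$, so $z_1\le C\ln n$. The lower end is symmetric. Hence $\Lambda:=y_1-y_k$ is at most $D+C\sqrt{\ln n}$ in the Gaussian model, and at most $D+C\ln n$ in the logistic model.

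**Nearby gaps are comparable.** Suppose that consecutive players, with forces of magnitude at most $B$, have estimates in an interval of length $\ell$. For adjacent gaps among them, (3) gives $\lambda_{j\pm1}\le\lambda_j+B=\lambda_j(1+Bd_j)$. Multiplying these inequalities,

$$\text{any two gaps between these players differ by a factor of at most }\exp(B\ell).\tag{10}$$

**The $\ln\ln n$ bound.** Work in the Gaussian model. By Jensen's inequality,

$$\Gamma\le\frac L2\sum_{j<k}\frac{j(k-j)}kd_j^2\le\frac L2\sum_{j<k}\min(j,k-j)\,d_j^2.$$

Call a player *high* if $y_j\ge D/2+1$, *low* if $y_j\le-D/2-1$, and *central* otherwise.

For the gap below a high player, (9) gives $jd_j^2\le Cd_j/\min(z_j,\tau)\le C$. Treating the last such gap separately, these gaps contribute at most

$$C+C\int_1^{C\tau}\frac{dz}{\min(z,\tau)}\le C(1+\ln\tau).$$

The gaps above low players are symmetric.

Any remaining gaps join two central players, whose forces have magnitude at most $B=L(D+1)$. Let $\lambda^*$ be the largest $\lambda_j$ among these gaps. Then $\lambda^*\ge1/(D+2)$, and there are at most $(D+2)\lambda^*$ such gaps. The high players' forces are each at least $c$, and by (3) they sum to at most $\lambda^*+B$. The same holds in magnitude for the low players. So $k\le C(1+D)^2\lambda^*$.

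By (10), every central gap satisfies $kd_j\le C(1+D)^2\exp(B(D+2))$. Their lengths sum to at most $D+2$, so they contribute at most $C\exp(CD^2)$. This proves $\Gamma\le C(\exp(CD^2)+\ln\ln n)$.

**The bound for arbitrary spread.** Let $M=\ln(n+D)$. In both models, all forces are bounded in magnitude by some $B\le C\sqrt M$. Choose $\ell=c/\sqrt M\le1$ so that $B\ell\le1$ and $3L\ell^2\le\frac12$. Every gap is at least $1/(nB)\ge\ell/n$.

Cut the real line into cells of length $\ell$, and divide the gaps into **blocks**. The gaps inside one cell form a block, and each gap that joins two different cells is a block by itself. The number of blocks is $N\le C(1+\Lambda)\sqrt M$. For a block with $m$ gaps, write $s^2=\sum d_j^2$. By (10), a block inside a cell has

$$ms^2\le3\ell^2.\tag{11}$$

Consider the walk with steps $d_j(\xi_j-1)$ along one block. Its endpoint, divided by $s$, is log-concave with mean zero and variance one. The density of such a variable is at most $1$ everywhere and at least $\frac18$ at zero [9, Lemma 5.5]. By Chebyshev's inequality, the set $\frac14\le|x|\le2$ has mass at least $\frac14$, so the density is at least $\frac1{16}$ somewhere in it. By log-concavity, the density is at least $\frac1{16}$ between that point and zero.

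Put $\zeta=\ell/(4n^2)\le s/4$. The endpoint then lies in $[-\zeta,\zeta]$ with probability at least $\zeta/(16s)\ge\exp(-CM)$, where we used $s\le\Lambda$.

Next, $\mathbb E\exp(u(\xi_j-1))\le\exp(u^2)$ for $|u|\le\frac12$. By Doob's inequality, the walk leaves $[-zs,zs]$ with probability at most $3\exp(-z/2)$. Take $z=C'M$ with $C'$ large. Then, with probability at least $\frac12\exp(-CM)$, the walk stays in this interval and ends in $[-\zeta,\zeta]$.

The blocks are independent, so this happens in all of them with probability at least $\exp(-CNM)$. In that event, $|W_j|\le n\zeta$ at the ends of blocks, and $|W_j|\le n\zeta+zs$ inside them. By (11),

$$\sum_j(W_j-\bar W)^2\le\sum_jW_j^2\le2+6Nz^2\ell^2\le CNM.$$

Therefore $\Gamma\le CNM\le C(1+\Lambda)M^{3/2}$. Substituting the bounds on $\Lambda$ completes the proof of Lemma 3.1. ∎

**Sensitivity.** Run (3) from an overestimate of $y_1$. Let $\alpha_j,\theta_j\ge0$ be the resulting excesses in $y_j$ and $\lambda_j$. Then

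$$\theta_{j-1}\le\theta_j\le\theta_{j-1}+L\alpha_j,\qquad\alpha_j\le\alpha_{j+1}\le\alpha_j+d_j^2\theta_j.$$

Across a block inside a cell, these give $\theta_{\rm out}\le\theta_{\rm in}+Lm\alpha_{\rm out}$ and $\alpha_{\rm out}\le\alpha_{\rm in}+s^2\theta_{\rm out}$. Since $Lms^2\le\frac12$ by (11), we get $\alpha_{\rm out}\le2(\alpha_{\rm in}+s^2\theta_{\rm in})$. Across a gap that joins two cells, we use $d_j\le\Lambda$ directly. Either way, $\alpha+\theta$ grows by a factor of at most $\exp(CM)$ per block. The total factor is at most $\exp(CNM)\le\exp(C(1+D)M^3)$, as used in Theorem 5.5.

### B. Proof of Lemma 4.4

Fix a participant and condition on $\mathcal F_t$. Let $\varepsilon$ be the logistic noise, $\psi(x)=\tanh(x/2)$, and $\bar\psi(x)=\mathbb E_\varepsilon\psi(x+\varepsilon)$. The noise has Fisher information $I=\mathbb E\psi(\varepsilon)^2=\bar\psi'(0)=\frac13$, so $\gamma^2=\kappa^2I$. Write

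$$x=S-m,\qquad v=\mathbb Ex^2,\qquad U(x)=\cosh3x-1-\tfrac92x^2,\qquad u=\mathbb EU(x).$$

The function $U$ is even and convex, and $x^4\exp(2|x|)\le CU(x)$. In particular, $v^2\le Cu$.

For any quantity $X$ determined by the player's past performances, let $\partial X=X-\mathbb EX^+$, where $X^+$ is its value after this round and the ensuing drift.

**Bounding $a$.** We have $|f''|\le f$ and $f(p-x)\le\exp(|x|)f(p)$. Since $\mathbb Ex=0$, Taylor's theorem gives

$$\big|\mathbb E_xf(p-x)/f(p)-1\big|\le\mathbb E\,x^2\exp|x|\quad\text{for all }p.$$

KL divergence is at most $\chi^2$ divergence, so $a\le Cu$.

**Bounding $b$.** The function $\bar\psi$ is odd with a bounded third derivative. The function $x\mapsto\mathbb E_\varepsilon\psi(x+\varepsilon)^2$ is even with a bounded second derivative. As $\nu=x+\varepsilon$ and $\Delta=\mathbb E[x\mid\nu]$, it follows that

$$\mathbb E\Delta\psi(\nu)=\mathbb Ex\bar\psi(x)\ge Iv-Cu,\qquad\mathbb E\psi(\nu)^2\le I+Cv,\qquad\mathbb E\Delta^2=\gamma^2+\partial v.$$

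Using $2\kappa v\le\kappa^2+v^2$, we obtain

$$b/\kappa\le2I(\kappa-v)+\partial v/\kappa+C(\kappa^2+u).\tag{12}$$

Let $\mathcal J$ be the Fisher information of the density of $x$. The Cramér–Rao inequality gives $v\ge1/\mathcal J\ge2\kappa-\kappa^2\mathcal J$.

Observing the performance raises $\mathcal J$ by $I$ in expectation, since it adds the independent centered term $\psi(\varepsilon)$ to the log-derivative of the density. For the drift, we use Stam's inequality [12]: for independent $X,Y$ and $\alpha\in[0,1]$,

$$\mathcal J(X+Y)\le\alpha^2\mathcal J(X)+(1-\alpha)^2\mathcal J(Y).$$

With $\alpha=1-\kappa I$, this gives $\mathbb E\mathcal J^+\le\alpha^2\mathcal J+2I$. Rearranging, $\mathcal J\le1/\kappa+I+\partial\mathcal J/(1-\alpha^2)$. Hence

$$\kappa-v\le\kappa^2I+\frac{\kappa^2}{1-\alpha^2}\,\partial\mathcal J,\qquad\text{where }\ \frac{\kappa^2}{1-\alpha^2}\le C\kappa.\tag{13}$$

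**Bounding $u$.** Introduce an auxiliary estimate $z$ that starts at the prior mean and is updated by $z\gets z+\kappa\psi(P-z)$. Let $\chi=S-z$, $\tilde U(\chi)=U(2\chi)$ and $\tilde u=\mathbb E\tilde U(\chi)$. Since $x=\chi-\mathbb E\chi$, convexity gives $u\le\tilde u$.

Each participation changes $\chi$ by $s=-\kappa\psi(\chi+\varepsilon)+N(0,\gamma^2)$. We have $\tilde U''(\chi+s)\le C\exp(6|s|)(\tilde U''(\chi)+s^2)$. So Taylor's theorem yields

$$\mathbb E[\tilde U(\chi+s)\mid\chi]\le\tilde U(\chi)-\kappa\bar\psi(\chi)\tilde U'(\chi)+C\kappa^2\big(\tilde U''(\chi)+\kappa^2\big).$$

Comparing orders at zero and at infinity shows that $\bar\psi\tilde U'\ge c\tilde U$ and $\tilde U''\le C(\tilde U+\tilde U^{1/2})$. For small $\gamma_0$, the AM–GM inequality then bounds the right side by $(1-c\kappa)\tilde U(\chi)+C\kappa^3$. Therefore

$$u\le\tilde u\le C\kappa^2+\partial\tilde u/(c\kappa).\tag{14}$$

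**Summing.** Combining $a+v^2\le Cu$ with (12)–(14) gives

$$a+b/\kappa+v^2\le C\kappa^2+\partial\Xi.$$

Here $\Xi$ is a fixed linear combination of $v$, $\mathcal J$ and $\tilde u$, with coefficients in $[0,C/\kappa]$. It is nonnegative, starts below $C/\kappa$, and changes only when the player competes. Participation in round $t$ is $\mathcal F_t$-measurable, so the terms $\partial\Xi$ telescope in expectation. Their total is at most $C/\kappa$ times the probability that the player competes by round $T$. Summing over players proves the lemma. ∎
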